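# A Polynomial Bound on the Switching Points of Single-Agent Persistent Monitoring on a Line under a Gap Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional persistent monitoring problem of Cassandras, Lin and Ding, with static targets, linearly decaying sensing and arbitrarily overlapping ranges. Let $m$ be the largest number of targets sensed at once. Let $\Delta$ be the distance between the edges of the sensing ranges and the points where sensing exactly offsets the growth of a target's uncertainty. For one agent and $\Delta>0$, we prove that some optimal trajectory over a horizon $T$ consists of at most $25(m+1)^2\max\{1,\lceil T/\Delta\rceil\}$ full-speed moves and waits, with all waits in an explicit finite set. The orders $m^2$ and $T/\Delta$ are each attained, in separate examples. Neither hypothesis can be dropped: when $\Delta=0$, three targets can force infinitely many reversals, and two agents sensing the same target can be forced to use an intermediate speed. The bound extends to team trajectories on which different agents sense a common target only at separated times.

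## 1 Introduction

In persistent monitoring, mobile agents repeatedly sense targets whose uncertainty grows while they are unattended. Cassandras, Lin and Ding [1], following [2], posed this as an optimal control problem on an interval. Their main conclusion is that an optimal agent travels at full speed between finitely many switching points, at which it may wait. The problem then becomes parametric and can be treated by gradient methods. The number of switching points is not determined in [1], where it is set through a tuning parameter. Without a bound on this number, even a global minimizer of the parametric problem need not be an optimal control.

The bounds obtained since then require disjoint sensing ranges. Zhou et al. [3] analyze singular arcs near isolated targets. Pinto et al. [4] bound the number of switches for isolated targets in a Kalman filtering model. Hall, Andersson and Cassandras [5] use the uncertainty model of [1] and show that $5N\lceil T/\Delta^{\min}\rceil$ parameters suffice for $N$ agents. Their targets may move, but the ranges must stay a distance $\Delta^{\min}>0$ apart. With disjoint ranges, an agent can improve its trajectory by approaching the one target it senses. This is no longer possible when ranges overlap, since approaching one target means leaving another. In the experiments of [1], an agent senses up to eight targets at once.

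Our main result, Theorem 3.1, allows any amount of overlap. For one agent, under the gap condition $\Delta>0$, it bounds the number of switching points by a quantity quadratic in the overlap and linear in $T/\Delta$. The bound does not depend on the initial uncertainties, and targets may be arbitrarily close or coincide. We also show that the conclusion of [1] needs restrictions of this kind: it can fail for one agent when $\Delta=0$, and for two agents when $\Delta>0$.

Like [4] and [5], we modify trajectories directly and use no costates. Two of our tools adapt classical ideas: the single-crossing comparison from moment problems [6] and the interchange argument from scheduling [7]. The third is an integer quantity that decreases at every reversal.

Section 2 states the problem. Section 3 proves the bound and discusses teams. Section 4 gives the extremal examples, and Section 5 concludes.

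## 2 Persistent Monitoring Problem Formulation

A *path* is a 1-Lipschitz function from a compact time interval to $[a,b]$. Agents $n=1,\dots,N$ follow paths $s_n$ on $[0,T]$ from given initial positions. Targets lie at $\alpha_1,\dots,\alpha_M$, and agent $n$ *senses* target $i$ when $|s_n-\alpha_i|<r_n$. We assume that each agent can sense some target from $[a,b]$. Given $0<A_i<B$, put

$$g_i(t)=A_i-B\Big[1-\prod_{n=1}^N\min\Big\{1,\frac{|s_n(t)-\alpha_i|}{r_n}\Big\}\Big].$$

The uncertainty $R_i$ starts from a given $R_i(0)\ge0$. It obeys $\dot R_i=g_i$, except that $\dot R_i=0$ when $R_i=0$ and $g_i\le0$. Problem **P1** of [1] is to minimize

$$J=\frac1T\int_0^T\sum_{i=1}^MR_i(t)\,dt .$$

For $t\ge t_0$, the usual reflection formula gives

$$R_i(t)=\max\Big\{R_i(t_0)+\int_{t_0}^tg_i,\ \max_{t_0\le\tau\le t}\int_\tau^tg_i\Big\}.\tag{1}$$

Thus $R_i$ is nondecreasing in $R_i(t_0)$ and in $g_i$, and it is continuous under uniform convergence of $g_i$. By the Arzelà–Ascoli theorem, the optimal trajectories form a nonempty compact set.

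An *arc* is a time interval on which the velocity is constantly $1$, $-1$ or $0$. In the last case it is a *wait*. A path made of $K$ arcs is described by at most $2K$ switching points and their waiting times in the parameterization of [1]. Conversely, $\Gamma$ switching points give at most $2\Gamma+1$ arcs. We therefore count arcs.

For one agent with range $r$ we have $g_i=f_i(s)$, where

$$f_i(x)=\frac Br\big(\min\{|x-\alpha_i|,r\}-\rho_i\big),\qquad \rho_i=r\Big(1-\frac{A_i}B\Big).\tag{2}$$

Let $\mathcal E$ be the set of *edges* $\alpha_i\pm r$ in $(a,b)$, and $\mathcal B$ the set of *break-even points* $\alpha_i\pm\rho_i$ in $(a,b)$. Define

$$\Delta=\operatorname{dist}(\mathcal E,\mathcal B),\qquad m=\max_{x\in[a,b]}\#\{i:|x-\alpha_i|<r\}\ge1,$$

with $\Delta=\infty$ if either set is empty. The *nodes* are $a$, $b$, the targets in $[a,b]$, and the points of $\mathcal E\cup\mathcal B$. A *cell* is the closed interval between consecutive nodes. On a cell, each $f_i$ is affine and does not take both signs.

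For fixed $\alpha_i$, $r$ and $B$, the condition $\Delta>0$ excludes at most $4M$ values of each $A_i$. In the first experiment of [1], $m=8$ and $\Delta=2/15$.

## 3 Optimal Control Solution

Until Section 3.5 there is one agent. Consider paths $s,\tilde s$ on $[t_0,t_1]$, started from the same uncertainties. We say that $\tilde s$ *dominates* $s$ if the paths agree at $t_0$ and $t_1$, and

$$\tilde R_i(t_1)\le R_i(t_1)\ \text{ for all }i,\qquad \int_{t_0}^{t_1}\sum_i\tilde R_i\le\int_{t_0}^{t_1}\sum_iR_i .$$

Domination is transitive. By (1), if we cut a path into parts and replace each part by one that dominates it, the result dominates the original path.

**Theorem 3.1.** *Let $N=1$ and $\Delta>0$, and put $W=\max\{1,\lceil T/\Delta\rceil\}$. Every path on $[0,T]$ is dominated by a path that has at most $25(m+1)^2W$ arcs and waits only at nodes. In particular, **P1** has an optimal solution of this form.*

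During a time $\Delta$, the agent cannot cross both an edge and a break-even point. Away from edges the rates $f_i$ are convex. Away from break-even points each $R_i$ is monotone. After a preliminary step, we treat these two situations separately.

### 3.1 Motion within one cell

Let $I$ be an interval on which no $f_i$ takes both signs. A path $s:[t_0,t_1]\to I$ is *quiet* if no $R_i$ with $R_i(t_0)>0$ vanishes before $t_1$. For a quiet path, let $S$ be the set of targets with $R_i(t_0)>0$ or with $f_i\ge0$ on $I$, and put $F=\sum_{i\in S}f_i$.

Suppose $\tilde s$ is a path in $I$ with $\int f_i(\tilde s)=\int f_i(s)$ for every $i$. For $i\in S$, the function $R_i(t_0)+\int_{t_0}^tf_i(\tilde s)$ is monotone and has the nonnegative end values $R_i(t_0)$ and $R_i(t_1)$. It therefore equals $\tilde R_i$. For $i\notin S$ we have $\tilde R_i\equiv R_i\equiv0$. Hence the final uncertainties are unchanged, and

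$$\int_{t_0}^{t_1}\sum_i\tilde R_i=\text{const}+C(\tilde s),\qquad C(\tilde s)=\int_{t_0}^{t_1}(t_1-t)F(\tilde s(t))\,dt.\tag{3}$$

To dominate a quiet path, it thus suffices to stay in $I$, keep its end values and the integrals $\int f_i(s)$, and not increase $C$.

Among paths in a cell $[c,d]$ with given duration and end values, there is a pointwise *lowest* one. It descends at unit speed, waits at $c$ if there is time, and rises at unit speed. The *highest* path is defined symmetrically.

**Proposition 3.2.** *Let $F$ be affine on $[c,d]$. Let $E$ be a finite union of disjoint open time intervals on which the path $s$ lies in $[c,d]$. Then $s$ can be modified on $E$, within $[c,d]$, so that $\int_Es$ is unchanged, $C$ does not increase, and the following holds. On all but at most one interval of $E$, the new path is the lowest or highest path with the original end values. On the remaining interval it has the form*

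$$\text{down, wait at }c,\ \text{up, wait at }d,\ \text{down}\tag{4}$$

*or its mirror image, where some arcs may be absent.*

**Proof.** By symmetry, assume that $F$ is nondecreasing on $[c,d]$. Let $\underline s$ and $\bar s$ be the lowest and highest paths on each interval of $E$, and let both equal $s$ elsewhere. With $\ell(t)=t-\vartheta$, consider the path

$$s_\vartheta=\max\{\underline s,\min\{\bar s,\ell\}\}.$$

As $\vartheta$ increases, it varies continuously from $\bar s$ to $\underline s$. Choose $\vartheta$ so that $\int s_\vartheta=\int s$.

Since $s-\ell$ is nonincreasing and $\underline s\le s\le\bar s$, there is a time $t^*$ with $s_\vartheta\le s$ before $t^*$ and $s_\vartheta\ge s$ after it. Therefore

$$\int(t_1-t)(s_\vartheta-s)\,dt=\int(t^*-t)(s_\vartheta-s)\,dt\le0,$$

and $C$ does not increase.

Now take an interval of $E$. If $s\ge\ell$ at its right end, then $s_\vartheta=\underline s$ on it. If $s\le\ell$ at its left end, then $s_\vartheta=\bar s$ on it. Otherwise $s-\ell$ goes from positive to negative there, which happens on at most one interval. On that interval $s_\vartheta$ follows $\underline s$, then $\ell$, then $\bar s$. The final rise of $\underline s$ lies below $\ell$ and the initial rise of $\bar s$ lies above it, so the form is (4). ∎

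In particular, a quiet path in one cell is dominated by a path in that cell with at most five arcs, waiting only at nodes.

### 3.2 Intervals without edges

The idea of the next proof is to count, at each reversal, the targets with remaining uncertainty from which the agent turns away. For a suitably chosen path this count strictly decreases. We discretize time so that no regularity of the path needs to be assumed.

**Proposition 3.3.** *Let $I\subset[a,b]$ be a closed interval with no edge in its interior. Every path in $I$, of any duration, is dominated by a path in $I$ with at most $m+2$ monotone pieces.*

**Proof.** We may assume that $I$ is not a point. Targets never sensed from $I$ are unaffected by the path and may be ignored. At most $m$ targets remain, and on $I$ they satisfy $f_i(x)=\frac Br(|x-\alpha_i|-\rho_i)$.

*The discrete problem.* Let $s$ be the given path on $[t_0,t_1]$, and let $h=(t_1-t_0)/n$. Consider sequences $x_0,\dots,x_n$ in $I$ with $x_0=s(t_0)$, $x_n=s(t_1)$ and $|x_k-x_{k-1}|\le h$. Define

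$$Q_i^0=R_i(t_0),\qquad Q_i^k=\big(Q_i^{k-1}+hf_i(x_k)\big)^+ .$$

Call a sequence feasible if every $Q_i^n$ is at most its value for the sampled sequence $s(t_0+kh)$. The feasible set is nonempty and compact. Minimize $\sum_{i,k}Q_i^k$ over it, and among the minimizers choose one with least $\sum_kx_k^2$.

An index $p$ is a *trough* if $x_p<x_{p-1}$ and the next nonzero increment exists and is positive. A *peak* is defined symmetrically. Troughs and peaks alternate. Target $i$ is *active* at $k$ if $Q_i^{k-1}+hf_i(x_k)\ge0$. At a trough $p$, let $\nu(p)$ be the number of active targets with $\alpha_i\le x_p$. At a peak $p$, let it be the number of active targets with $\alpha_i\ge x_p$.

*The count decreases.* Let $p<q$ be consecutive turning indices. We claim that $\nu(p)>\nu(q)$. By symmetry, let $p$ be a trough, so that $x_p\le\dots\le x_{q-1}<x_q$.

Raise $x_p$ and lower $x_q$ by the same small $\eta>0$. This preserves the bounds on positions and increments. Put $\eta'=hB\eta/r$, and let $\tilde Q$ denote the new uncertainties. They agree with $Q$ before $p$.

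*Case 1: $\alpha_i\le x_p$.* The input $hf_i$ rises by $\eta'$ at $p$ and falls by $\eta'$ at $q$. So $\tilde Q_i^k\le Q_i^k+\eta'$ for $p\le k<q$, and $\tilde Q_i^q\le Q_i^q$. If $i$ is inactive at $p$, then $\tilde Q_i^k=Q_i^k$ for all $k<q$.

*Case 2: $x_p<\alpha_i<x_q$.* Both inputs fall, so $\tilde Q_i\le Q_i$.

*Case 3: $\alpha_i\ge x_q$.* The input falls by $\eta'$ at $p$ and rises by $\eta'$ at $q$. If $i$ is inactive at $q$, then $\tilde Q_i^k\le Q_i^k$ for $k<q$, and $\tilde Q_i^q=0$.

If $i$ is active at $q$, then $Q_i^k>0$ for all $p\le k<q$. Indeed, $Q_i^k=0$ would imply $f_i(x_k)\le0$. The sequence approaches $\alpha_i$ from $k$ to $q$, so we would have $Q_i^{q-1}=0$ and $f_i(x_q)<0$, contrary to activity. Hence $\tilde Q_i^k=Q_i^k-\eta'$ for $p\le k<q$, and $\tilde Q_i^q=Q_i^q$.

In all three cases $\tilde Q_i^k\le Q_i^k$ for $k\ge q$. The new sequence is therefore feasible, and $\sum_{i,k}Q_i^k$ increases by at most

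$$\eta'(q-p)\big(\nu(p)-\nu(q)\big).$$

Meanwhile $\sum_kx_k^2$ changes by $2\eta(x_p-x_q)+2\eta^2<0$. Our choice of sequence forces $\nu(p)>\nu(q)$.

*Passage to the limit.* Since $\nu\in\{0,\dots,m\}$, there are at most $m+1$ turning indices. The linear interpolant is thus a path with at most $m+2$ monotone pieces. Along a subsequence $n\to\infty$, the interpolants converge uniformly and their turning times converge. The limit has at most $m+2$ monotone pieces.

Finally, $Q_i^k$ is the value of (1) at $t_0+kh$ for the input equal to $f_i(x_j)$ on the $j$th step. By continuity of (1), the comparisons with the sampled sequence pass to the limit. The limit path therefore dominates $s$. ∎

### 3.3 Intervals without break-even points

Here the rates may be nonconvex. We rearrange the path while preserving the total sensing received by every target.

**Proposition 3.4.** *Let $I$ be an interval made of $k$ cells, and let $\mathcal F$ be the space of continuous functions on $I$ that are affine on each cell. Define $C$ by (3), with $F\in\mathcal F$. Let $s$ be a path in $I$ that starts and ends at nodes. Then there is a path $\tilde s$ in $I$ with the same end values and at most $12k+4$ arcs, waiting only at nodes, such that*

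$$C(\tilde s)\le C(s),\qquad \int f(\tilde s)=\int f(s)\quad\text{for all }f\in\mathcal F.\tag{5}$$

**Proof.** The paths of the required form are a compact set: there are finitely many choices of arc types and waiting nodes, and for each choice the durations range over a compact polytope. The functionals in (5) are continuous. By interpolation, we may therefore assume that $s$ is piecewise linear. Each modification below respects (5).

*Step 1: simplifying the visits.* A *visit* to the cell $[c,d]$ is a component of $\{t:c<s(t)<d\}$. For each cell in turn, apply Proposition 3.2 to the union of its visits. The path now consists of finitely many arcs and waits only at nodes. Every visit is one of the following:

- a straight crossing;
- an upward tent, from $c$ back to $c$;
- a downward tent, from $d$ back to $d$;
- a zigzag, which crosses the cell with one interior peak and one interior trough.

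Each cell has at most one zigzag.

*Step 2: an interchange formula.* Suppose the path contains two loops from $c$ to $c$ within $[c,d]$, each symmetric about its midpoint in time. Let loop $j$ have duration $\tau_j$ and area $y_j=\int(s-c)$. The integral of $F(s)$ over it is $v_j=F(c)\tau_j+F'y_j$, where $F'$ is the slope on this cell. Let the part between the loops have duration $\tau_0$ and $F$-integral $v_0$.

Replace the loops by other symmetric loops with the same totals $\tau=\tau_1+\tau_2$ and $y=y_1+y_2$, and translate the middle part in time accordingly. This preserves $\int f(s)$ for all $f\in\mathcal F$, as well as $v=v_1+v_2$. Measure time from the start of the first loop. Up to a constant, $-C$ equals

$$v_1\frac{\tau_1}2+v_0\tau_1+v_2\Big(\tau_1+\tau_0+\frac{\tau_2}2\Big)=\text{const}+\tau_1\Big(v_0+\frac v2\Big)-v_1\Big(\tau_0+\frac\tau2\Big).\tag{6}$$

The quadratic terms cancel, so $C$ is affine in $(\tau_1,y_1)$.

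*Step 3: merging loops.* A *cap* of $[c,d]$ rises from $c$ at unit speed, possibly waits at $d$, and returns to $c$ at unit speed, staying in the cell. Upward tents are caps. With $H=d-c$, a cap of area $y$ has duration

$$D(y)=\begin{cases}2\sqrt y,&y\le H^2,\\ H+y/H,&y\ge H^2.\end{cases}$$

This function is concave and $D(0)=0$. For two caps, the numbers $e_j=\tau_j-(y_j/y)D(y)$ are therefore nonnegative, and their sum is $\tau-D(y)$. Hence

$$(\tau_1,y_1)=\frac{y_1}{y}\,\big(D(y),y\big)+(e_1,0)$$

lies in the parallelogram with vertices

$$(0,0),\quad(\tau-D(y),0),\quad(D(y),y),\quad(\tau,y).$$

Each vertex is realized by two symmetric loops. One is a wait at $c$, possibly empty. The other is a single cap of area $y$, with equal waits at $c$ on its two sides. By (6), some vertex does not increase $C$. Thus two caps of a cell can be merged into one. The mirror argument merges two downward tents into one inverted cap.

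First merge downward tents until each cell has at most one. Then merge caps, treating the cells from highest to lowest. A merger of caps in $[c,d]$ only translates the other components of $\{s>c\}$ in time. It therefore reduces the number of caps in that cell and creates none in higher cells. It creates no downward tent or zigzag anywhere. At the end, each cell has at most one cap, one downward tent and one zigzag.

Finally, apply (6) with $y=0$ to merge any two waits at the same node. This leaves at most $k+1$ waits and does not change the sequence of moves.

*Step 4: counting.* Delete the waits, and consider an interior local maximum with height in $(c,d]$. It lies inside the zigzag of that cell, at the upper end of that zigzag, at one of the two ends of the downward tent, or at the top of the cap. So there are at most $5k$ interior maxima, at most $5k+1$ interior minima, and at most $10k+2$ arcs. Restoring a wait adds at most two arcs, which gives $12k+4$. ∎

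### 3.4 The number of arcs

**Proposition 3.5.** *Let $I$ be an interval between two nodes whose interior misses $\mathcal E$ or misses $\mathcal B$. Every path in $I$, of any duration, is dominated by a path in $I$ that has at most $25(m+1)^2$ arcs and waits only at nodes.*

**Proof.** *Case 1: the interior misses $\mathcal E$.* By Proposition 3.3, we may assume that there are at most $m+2$ monotone pieces. At most $m$ targets are sensed from $I$, so $I$ has at most $3m$ interior nodes. Cut each monotone piece when it first reaches each of these nodes.

On a monotone piece, the times with $f_i(s)\le0$ form an interval, and $R_i$ is nonincreasing there. Cut also at the first zero of $R_i$ in that interval, if there is one. The piece is now divided into at most $4m+1$ quiet parts, each within one cell. By Proposition 3.2, the total number of arcs needed is at most

$$5(4m+1)(m+2)\le25(m+1)^2 .$$

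*Case 2: the interior misses $\mathcal B$.* If an open range $(\alpha_i-r,\alpha_i+r)$ meets $I$, it contains an end of $I$. Otherwise the break-even points of $i$ would be interior to $I$. So at most $2m$ ranges meet $I$.

A break-even point lies between any two of $\alpha_i-r$, $\alpha_i$, $\alpha_i+r$. Each of these targets therefore contributes at most one interior node, and the other targets contribute none. Hence $I$ has $k\le2m+1$ cells.

Only targets with $f_i\le0$ throughout $I$ can be emptied. There are at most $m$ of them, and each is emptied at most once. Cutting at these times gives at most $m+1$ quiet parts.

In each part, apply Proposition 3.4 between the first and last times at a node, and Proposition 3.2 before and after. If the part meets no node, Proposition 3.2 alone applies. By (3), the result dominates the path. Its number of arcs is at most

$$(m+1)(12k+14)\le(m+1)(24m+26)\le25(m+1)^2 .\qquad ∎$$

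**Proof of Theorem 3.1.** Divide $[0,T]$ into $W$ equal windows. On a window, the path has range $[x,y]$ with $y-x\le\Delta$, so $(x,y)$ misses $\mathcal E$ or misses $\mathcal B$. Let $I$ be the smallest interval that contains $[x,y]$ and has nodes as ends. If $I$ is a point, the window is a single wait at a node. Otherwise every interior node of $I$ lies in $(x,y)$, and Proposition 3.5 applies. Concatenating the replacements proves the theorem. ∎

**Remark 1.** Domination does not increase any final uncertainty. The theorem therefore also covers the terminal constraints $R_i(T)\le R_{\max}$ suggested in [1], whenever they are feasible. It also covers known piecewise constant rates $A_i(t)\in(0,B)$ with $j$ jump times. One cuts at those times, takes for $\Delta$ the least gap that occurs, assumed positive, and replaces $W$ by $W+j$.

**Remark 2.** For a fixed sequence of arc types, each $R_i$ is piecewise quadratic in time, with boundedly many pieces. Its coefficients and breakpoints are semialgebraic in the arc durations, and hence so is $J$. For rational data with $N=1$ and $\Delta>0$, Theorem 3.1 and quantifier elimination over the reals [8] thus give a finite procedure that finds an exact global optimum. We make no claim about its efficiency.

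### 3.5 Multi-agent trajectories

Define $\Delta_n$, $m_n$ and the nodes of agent $n$ using its range $r_n$. Domination is defined as before.

**Proposition 3.6.** *Suppose that on a team trajectory, two different agents never sense the same target at times at most $\eta$ apart, and that $\delta=\min\{\eta,\Delta_1,\dots,\Delta_N\}>0$. Then the trajectory is dominated by one on which agent $n$ has at most $25(m_n+1)^2\lceil T/\delta\rceil$ arcs.*

**Proof.** Use $\lceil T/\delta\rceil$ equal windows. Within a window, the agents sense disjoint sets of targets. Enlarging an agent's range $[x,y]$ to $I$ adds no sensed target, because edges are nodes. Proposition 3.5 can therefore be applied to the agents independently. ∎

Without such hypotheses we obtain no count, but we can still say when intermediate speeds may be needed.

**Proposition 3.7.** *Every instance of **P1** has an optimal solution such that, for each $n$ and almost every $t$, one of the following holds:*

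1. *$|\dot s_n|=1$;*
2. *$\dot s_n=0$ and $s_n$ is a node;*
3. *agent $n$ and another agent both sense a target with $R_i=g_i=0$.*

**Proof.** Choose an optimal solution that maximizes $\sum_n\int s_n^2$, and fix $n$. Let $O$ be the open set of times in $(0,T)$ at which $s_n$ is not a node and every target sensed by agent $n$ satisfies one of two conditions: (a) $R_i>0$; (b) $g_i<0$ and $R_i$ vanishes identically nearby.

Suppose that $|\dot s_n|<1$ on a subset of $O$ of positive measure. Then some compact interval $U\subset O$ contains a set $E$ of positive measure on which $|\dot s_n|$ is bounded away from $1$. On $U$, the agent stays inside one cell and each sensed target keeps its type. Each $g_i$ is affine in $s_n$ there, with a continuous coefficient $c_i(t)$.

Choose a nonzero $v\in L^\infty(E)$ whose primitive $h$ vanishes outside $U$ and satisfies $\int c_ih=\int t\,c_ih=0$ for all $i$. This is possible because these are finitely many linear conditions. For small $\varepsilon$, both $s_n\pm\varepsilon h$ are paths.

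Under these perturbations, a target of type (b) stays empty on $U$. For a target of type (a), $R_i$ changes by $\pm\varepsilon\int^tc_ih$, which vanishes after $U$ and has integral zero. Both perturbations are therefore optimal. One of them increases $\int s_n^2$, a contradiction. So alternative 1 holds almost everywhere on $O$.

At almost every time at which $s_n$ is a node, $\dot s_n=0$. At the remaining times, some sensed target has $R_i=0$ and is not of type (b). Such times with $g_i\ne0$ are countable, since each is the left end of a component of $\{R_i>0\}$ or of the interior of $\{R_i=0\}$. If $g_i=0$ and no other agent sensed $i$, then $s_n$ would be a node. Hence alternative 3 holds. ∎

For one agent, an optimal control with values in $\{-1,0,1\}$ thus exists even when $\Delta=0$.

## 4 Extremal Examples

We place the origin wherever convenient. In Sections 4.1 and 4.2, $N=1$ and $r=B=4$.

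### 4.1 The two factors in the bound

For $0<u<u+\varepsilon\le1$, a *step* $(u,\varepsilon)$ consists of four targets at $-2$, $u+\varepsilon$, $u+4$ and $u+4$, with $A_i=1$ and $R_i(0)=4T$. On $[-1,1]$ their rates are $x-1$, $|x-u-\varepsilon|-3$, and twice $1-(x-u)^+$. They are never emptied, and their total rate is

$$\text{const}-2\min\{(x-u)^+,\varepsilon\}.\tag{7}$$

In $(-1,1)$, a step has the single edge $u$ and no break-even point.

**Proposition 4.1.** *Let $0<\Delta\le1/3$ and $T=12k\Delta$, with $k\ge5$ an integer. There is a one-agent instance with five targets and gap $\Delta$ in which every optimal path needs at least $T/(1296\Delta)$ monotone pieces.*

**Proof.** Take $[a,b]=[-1,1]$ and $s(0)=0$. Use the step $(\Delta,\varepsilon)$ with $\varepsilon=54\Delta^2/T\le\Delta$. Add a target at $-2$ with $A_1=2$ and $R_1(0)=0$, so that $f_1(x)=x$. Then $\mathcal B=\{0\}$ and $\mathcal E=\{\Delta\}$. Up to a constant, $TJ$ equals

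$$\tilde J=\int_0^T\big[R_1-2(T-t)\min\{(s-\Delta)^+,\varepsilon\}\big]dt .$$

Consider the unit-speed oscillation between $\pm3\Delta$ that starts to the right. The mean of $R_1$ is $9\Delta^2/2$. Also, $s\ge2\Delta$ during one sixth of each period, and this occurs in the first half of the period. Hence

$$\min\tilde J\le\tfrac92\Delta^2T-\tfrac16\varepsilon T^2=-\tfrac92\Delta^2T .$$

On a monotone piece of any path, the times with $s>\Delta$ form an interval, say of length $\tau$, on which $\dot R_1\ge\Delta$. The piece contributes at least

$$\tfrac12\Delta\tau^2-2T\varepsilon\tau\ge-2T^2\varepsilon^2/\Delta=-5832\Delta^3$$

to $\tilde J$. Comparing the two bounds proves the claim. ∎

**Proposition 4.2.** *For every integer $k\ge1$, there is a one-agent instance with $T=1$, $\Delta=\infty$ and $M=m=5k$ in which every optimal path needs more than $k^2=m^2/25$ arcs.*

**Proof.** Take $[a,b]=[0,\omega]$ with $\omega$ small, let $s(0)=0$, and write $s=\omega y$. Put $\gamma(y)=y^2/6-2y/3$. For $l=1,\dots,k$, use the step $(u_l,\varepsilon_l)$ defined by

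$$u_l+\varepsilon_l=\frac{\omega l}{k},\qquad 2\varepsilon_l=\omega\Big[\gamma\Big(\frac{l-1}k\Big)-\gamma\Big(\frac lk\Big)\Big].$$

Here $0<\varepsilon_l\le\omega/(3k)$. By (7), the total rate of the steps is a constant plus $\omega G(y)$, where $G$ does not depend on $\omega$. The function $G$ agrees with $\gamma$ at the points $l/k$ and is concave between them, so $G\ge\gamma$. Consequently, for $l=0,\dots,k$ and $\lambda=-\gamma'(l/k)\in[1/3,2/3]$, the function $G(y)+\lambda y$ has the unique minimizer $l/k$.

Add targets $j=1,\dots,k$ with $A_j=1$ and $R_j(0)=\tau_j=1-4^{j-k-1}$. Place them at $-2$ for odd $j$ and at $2$ for even $j$. Then $\mathcal B$ is empty, all $5k$ targets are sensed from $\omega$, and

$$R_j(t)=\Big(\tau_j-t+(-1)^{j+1}\omega\int_0^ty\Big)^+ .$$

The expression in parentheses has the sign of $\tau_j-t$ unless $|t-\tau_j|\le\omega$. Uniformly over paths, we therefore have

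$$J=\text{const}+\omega\int_0^1\Phi(t,y(t))\,dt+O(\omega^2),$$

where

$$\Phi(t,y)=(1-t)\big[G(y)+\lambda(t)y\big],\qquad \lambda(t)=\sum_{j=1}^k(-1)^{j+1}\Big(1-\frac{4^{j-k-1}}{1-t}\Big)^+ .$$

The speed limit for $y$ is $1/\omega$. Since $\Phi$ is continuous and step functions can be approximated in measure by Lipschitz functions starting at $0$, the optimal paths satisfy, uniformly,

$$\int_0^1\Big[\Phi(t,y(t))-\min_z\Phi(t,z)\Big]dt\to0\qquad(\omega\to0).\tag{8}$$

At $1-t=4^{n-k}$, $n=0,\dots,k$, we have $\lambda<1/3$ for even $n$ and $\lambda>2/3$ for odd $n$. Thus $\lambda$ crosses $[1/3,2/3]$ at least $k$ times. This gives $k^2+1$ increasing times in $(0,1)$ at which $\Phi$ has a unique minimizer $y_q\in\{0,1/k,\dots,1\}$, with $y_q\ne y_{q+1}$.

Choose disjoint intervals $U_q$ around these times, independent of $\omega$, on which the integrand in (8) is bounded below by a positive constant whenever $|y-y_q|\ge1/(3k)$.

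A path with at most $k^2$ arcs moves for a total time of at most $k^2\omega$. If it were optimal for small $\omega$, then by (8) it would wait within $1/(3k)$ of $y_q$ during part of each $U_q$. These would be $k^2+1$ distinct waits, a contradiction. ∎

### 4.2 Failure when the gap vanishes

The next example exhibits infinitely many switches in finite time, a phenomenon first found in optimal control by Fuller (see [9]).

**Proposition 4.3.** *Take targets at $-2,-1,4$ with growth rates $2,3,2$ and zero initial uncertainty. Let $[a,b]=[-2,4]$, $s(0)=0$ and $T=1$. Then $\Delta=0$, and no optimal path has finitely many monotone pieces.*

**Proof.** The agent stays in $[-1,1]$, where $f_1=f_2=x$ and $f_3=2-x^+$. The point $0$ is both an edge and a break-even point. With $R=R_1=R_2$, the cost is a constant plus

$$\int_0^1\big[2R-(1-t)s^+\big]dt.\tag{9}$$

Suppose that $s=R=0$ at some time $t'<1$. The agent can then move at unit speed to $\varepsilon$, to $-\varepsilon$ and back to $0$, and wait there. This contributes $4\varepsilon^3-(1-t'-\varepsilon)\varepsilon^2$ to (9), which is negative for small $\varepsilon$. In particular, an optimal path is positive somewhere.

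Assume that for an optimal path, $\{s>0\}$ has a last component, with ends $t_1<t_2\le1$. Put $\sigma=(1+t_2)/2$.

We first show that $R>0$ on $(t_2,\sigma)$. Suppose that $R(t_3)=0$ at a time in this interval. Let the agent instead move left at unit speed from $t_2$ to $t_3$, and then return to $0$, arriving at time $2t_3-t_2<1$. This does not increase $R$, and $R=0$ on arrival. The agent can now obtain a negative contribution to (9). The original integrand is nonnegative after $t_2$, so this contradicts optimality.

Now multiply $s$ by $1-\varepsilon$ on $[t_1,t_2]$. This lowers $R$ by $\varepsilon\int_{t_1}^ts$ on that interval, and by $\min\{R,\varepsilon\int_{t_1}^{t_2}s\}$ afterwards. Divide the change in (9) by $\varepsilon$ and let $\varepsilon\downarrow0$. The limit is at most

$$\int_{t_1}^{t_2}\big[(1-t)-2(\sigma-t)\big]s\,dt=\int_{t_1}^{t_2}(t-t_2)\,s\,dt<0 .$$

This again contradicts optimality. So $\{s>0\}$ has infinitely many components. ∎

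### 4.3 Failure under simultaneous sensing

**Proposition 4.4.** *Let $N=2$, $r_1=r_2=4$, $B=16$, $T=1$ and $[a,b]=[-4,4]$. Take targets at $0,0,3$ with $A_i=13$ and $R_i(0)=0$, and let $s_1(0)=-3$, $s_2(0)=1$. Then $\Delta_1=\Delta_2=1/4$, but every optimal solution has $s_2(t)=3/(3-t)$, whose speed lies in $[1/3,3/4]$.*

**Proof.** The only edge in $(-4,4)$ is $-1$, and the nearest break-even point is $-3/4$. We have $s_1\in[-4,-2]$ and $s_2\in[0,2]$, so

$$g_1=g_2=|s_1|s_2-3,\qquad g_3=9-4s_2>0 .$$

In an optimal solution we may replace $s_1$ by $t-3$, since this increases no $g_i$. Put $R=R_1=R_2$, $\bar s=3/(3-t)$ and $V(t)=\int_0^t(s_2-\bar s)$. Then $\dot R\ge(3-t)\dot V$, and integration by parts gives

$$V(t)\le\frac{R(t)}{3-t}-\int_0^t\frac{R(\tau)}{(3-\tau)^2}\,d\tau\le\frac{R(t)}{3-t}.$$

The path $\bar s$ keeps the first two uncertainties at zero. Therefore

$$J(s_2)-J(\bar s)=\int_0^1(2R-4V)\,dt\ge\int_0^1\Big(2-\frac4{3-t}\Big)R\,dt\ge0 .$$

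Optimality forces $R\equiv0$. Then $V\le0$ and $\int_0^1V=0$, so $s_2=\bar s$. ∎

**Remark 3.** Proposition 4.4 contradicts the unrestricted statement of Proposition 3.3 in [1]. The proof there passes from the vanishing of a sum over targets to the vanishing of each term, and this inference is not valid. Proposition 4.3 concerns a separate step in [1]: a control with values in $\{-1,0,1\}$ need not have finitely many switches.

## 5 Conclusion

For one agent with linearly decaying sensing and a positive gap between edges and break-even points, the parameterization of [1] contains a global optimum with $O\big(m^2(1+T/\Delta)\big)$ switching points, whatever the overlap. Both hypotheses are needed in general. The factors $m^2$ and $T/\Delta$ are each necessary, but we have not shown that a single family of instances attains their product. The constant in the bound has not been optimized. It also remains open how complicated the set of switching times must be when $\Delta=0$.
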